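\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\title{\textbf{Sharp Path Length Exponents for Latent Position Models with Independent Random Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how short the paths of a sparse and transitive Latent Position Model can be. We consider $n$ nodes in Euclidean dimension $d=o(\log n)$, a log-concave connection function, and nodal random effects that are independent of the positions. The sum of two effects either rescales or shifts the latent distance. The distributions of positions and effects are arbitrary and may change with $n$. If the $q$-th moment of the degree is at most $n^{o(1)}$ for some $q>1$, and a fraction $n^{-o(1)}$ of the nodes lie in triangles, then almost all geodesic distances are at least $n^{(1-o(1))\zeta}$, where $\zeta=(q^2-1)/(q^2d-1)$. For rescaling effects, an average degree of at most $n^{o(1)}$ and a non-vanishing clustering coefficient already force the exponent $3/(8d-2)$. Both exponents are attained when $d\ge2$. In particular, the Gaussian Latent Position Model with Random Effects cannot be sparse, transitive and small-world in any fixed dimension, although simulations had suggested that it can. Under the first set of conditions, logarithmic distances become possible at dimension $(1-q^{-2}+o(1))\log n/\log\log n$. We also characterise the monotone homogeneous rules for combining two effects that escape the obstruction.
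\end{abstract}

\section{Introduction}
Large social networks are usually sparse and rich in triangles, and their degrees are often heavy-tailed. They also tend to be small worlds, in that typical geodesic distances grow no faster than the logarithm of the number of nodes (Watts and Strogatz 1998). A basic question about a statistical network model is whether it can have these features together.

Latent Position Models (LPMs) are among the models most often fitted to such data. Each node is given a point in $\R^d$, and edges become less likely as the distance between the points increases (Hoff et al.\ 2002). Mixture distributions for the positions were introduced by Handcock et al.\ (2007), and nodal random effects by Krivitsky et al.\ (2009).

Rastelli et al.\ (2016) examined which features these models can represent. They showed that the Gaussian LPM remains transitive in the sparse limit, and found numerically that its paths are too long. They therefore proposed the Gaussian LPM with Random Effects (LPMRE). Their simulations indicated that it combines heavy tails, a positive clustering coefficient and small-world behaviour, and they left its analytical study as an open problem.

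In this paper we show that these properties are incompatible in fixed dimension, and that no other choice of distribution for the positions or the effects can reconcile them. Our results hold for all log-concave connection functions, for effects independent of the positions, and for $d=o(\log n)$. If the degrees have a subpolynomial moment of order $q>1$ and triangles are not rare, then typical distances grow at least with exponent
\begin{equation}\label{zeta}
 \zeta(q,d)=\frac{q^2-1}{q^2d-1}.
\end{equation}
This covers both the effects of Rastelli et al.\ (2016) and those of Krivitsky et al.\ (2009). For the former, sparsity and a positive clustering coefficient suffice, with exponent $3/(8d-2)$.

For $d\ge2$ we construct models that attain both exponents. This also gives, with its leading constant, the dimension at which a small world becomes possible within each class. It is of order $\log n/\log\log n$. Finally, we identify the cause of the obstruction: the connection range of a pair remains comparable to the larger of its two effects, however small the other one is. Every monotone homogeneous rule without this feature admits a sparse, transitive, heavy-tailed small world on the real line.

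The closest earlier results concern homogeneous spatial graphs. Hirsch (2017) proved almost linear distances for a Poisson process with power-law radii of finite mean volume. L\"uchtrath (2024), building on Berger (2004), obtained linear distances for translation-invariant graphs with polynomial mixing and rare long edges. The idea of bounding, scale by scale, how much of a path can be covered by large balls comes from this literature; see also Gou\'er\'e and Marchand (2008). These results fix a stationary distribution, whereas a statistical model may adapt its latent distributions to the network. The difference is substantial, since $\zeta(q,d)$ is smaller than the stationary exponent $1/d$ for all $d\ge2$.

Bogu\~n\'a et al.\ (2020) studied which connection functions give clustered small worlds for homogeneous positions. Polynomially decaying functions, which are not log-concave, can produce very short paths (Gracar et al.\ 2022). Impossibility results for inner-product and block models are given by Seshadhri et al.\ (2020) and Papamichalis and Ruane (2026). They concern triangles, which distance models produce without difficulty.

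Section \ref{sec:models} defines the models and Section \ref{sec:results} states the theorems. Section \ref{sec:realised} applies them to the Gaussian LPMRE and to the choice of dimension, and Section \ref{sec:conc} concludes. The theorems are proved in the Appendix.

\section{Latent Position Models with random effects}\label{sec:models}
\subsection{Notation and model assumptions}
We consider a sequence of undirected random graphs on $\{1,\dots,n\}$. Every ingredient of the model may depend on $n$, including the dimension. Unless stated otherwise, $1\le d=o(\log n)$. We write $|\cdot|$ for the Euclidean norm and $\ball(z,r)$ for a closed ball.

\paragraph{A1.} Each node has a position $Z_i\in\R^d$ with distribution $\mu$, and a real random effect that is independent of $Z_i$. These pairs are independent and identically distributed. Given all of them, the edges are independent, with probabilities $r_{ij}$.

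\paragraph{A2.} The connection function $g$ takes values in $[0,1]$. It is non-increasing, left-continuous and log-concave, and it tends to zero at $+\infty$.

\paragraph{A3 (range effects).} The effects $\varphi_i$ are positive, $g$ is defined on $[0,\infty)$, and
\begin{equation}\label{range}
 r_{ij}=g\left(\frac{|Z_i-Z_j|}{\varphi_i+\varphi_j}\right).
\end{equation}

\paragraph{A4 (additive effects).} The effects $\delta_i$ are real, $g$ is defined on $\R$, and
\begin{equation}
 r_{ij}=g\left(|Z_i-Z_j|-\delta_i-\delta_j\right).
\end{equation}

A \emph{range model} satisfies \textbf{A1}--\textbf{A3}. An \emph{additive model} satisfies \textbf{A1}, \textbf{A2} and \textbf{A4}. Assumption \textbf{A2} allows the Gaussian, logistic, probit and threshold functions, with any parameters. Table \ref{tab} lists some special cases, all undirected and without covariates.

\begin{table}[htb]
\centering\footnotesize
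\caption{Models covered by the results. The Gaussian models are those of Rastelli et al.\ (2016).}\label{tab}
\begin{tabular}{lllll}\toprule
Model & Type & $g(t)$ & Positions & Effects\\ \midrule
Hoff et al.\ (2002) & either & logistic & Gaussian & constant\\
Handcock et al.\ (2007) & either & logistic & Gaussian mixture & constant\\
Krivitsky et al.\ (2009) & additive & logistic & Gaussian mixture & Gaussian\\
Gaussian LPM & range & $\tau e^{-t^2/2}$ & $N(0,\gamma I_d)$ & constant\\
Gaussian LPMRE & range & $\tau e^{-t^2/2}$ & $N(0,\gamma I_d)$ & Inverse Gamma$(\beta_0,\beta_1)$\\ \bottomrule
\end{tabular}
\end{table}

One part of our results uses a further assumption. Let $F(r)=\Pr(|Z_1-Z_2|\le r)$.

\paragraph{A5 (flat positions).} Uniformly in $r>0$, $\sup_z\mu(\ball(z,r))\le n^{o(1)}F(r)$.

\medskip\noindent
This holds for all Gaussian distributions. In fixed dimension it also holds for arbitrary rescalings of a fixed bounded density, such as a Gaussian mixture (Appendix \ref{app:prelim}).

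\subsection{Network statistics}
Let $D$ be the degree of node $1$ and $\bar k=\E D$. Let $\Lambda_i$ be the expected degree of node $i$ given its own position and effect, and write $\Lambda=\Lambda_1$. Since $D$ is conditionally binomial, for $q\ge1$ we have
\begin{equation}\label{moments}
 \E\Lambda^q\le \E D^q\le C_q(1+\E\Lambda^q).
\end{equation}
A uniform power-law bound $\Pr(D>x)\le Cx^{-\alpha}$ keeps $\E D^q$ bounded for every $q<\alpha$.

We use two measures of transitivity:
\begin{equation}
 \cC=\frac{\E[r_{12}r_{13}r_{23}]}{\E[r_{12}r_{13}]},\qquad
 \cT=\Pr(\text{node $1$ lies in a triangle}).
\end{equation}
The first is the clustering coefficient used by Rastelli et al.\ (2016). The second is at least the expected average local clustering coefficient, with nodes of degree below two counted as zero. Counting the triangles at node $1$ gives
\begin{equation}\label{CT}
 \cC\ge 2\cT/\E D^2 .
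\end{equation}

Finally, $\Delta$ is the geodesic distance between nodes $1$ and $2$, which is infinite if they are not connected. A sequence of models is a \emph{small world} if the median of $\Delta$ is $O(\log n)$.

\section{Theoretical results}\label{sec:results}
\subsection{A lower bound for all latent distributions}
\begin{theorem}\label{thm:lower}
Let $d=o(\log n)$ and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Fix $q>1$. For range models or additive models with $\E D^q\le n^{o(1)}$ and $\cT\ge n^{-o(1)}$,
\[
 \Pr\left(\Delta\le n^{(1-\varepsilon)\zeta(q,d)}\right)\to0 .
\]
For range models the condition on $\cT$ may be replaced by $g(0)\ge n^{-o(1)}$, which holds whenever $\cC\ge n^{-o(1)}$.
\item[(b)] For range models with $\bar k\le n^{o(1)}$ and $\cC\ge n^{-o(1)}$,
\[
 \Pr\left(\Delta\le n^{3(1-\varepsilon)/(8d-2)}\right)\to0 .
\]
\item[(c)] Under \textbf{A5}, the exponent $\zeta(q,d)$ in (a) may be replaced by $1/d$, and the exponent $3/(8d-2)$ in (b) by $1/(2d)$.
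\end{enumerate}
\end{theorem}
The proof is in Appendices \ref{app:balls} and \ref{app:lower}. By Markov's inequality, only a vanishing fraction of all pairs are closer than the stated bounds. The same exponents therefore bound the average path length over connected pairs, as long as these make up a positive fraction of all pairs.

\begin{remark}
When $q>2$ and $\bar k\ge n^{-o(1)}$, part (a) also holds for additive models with $\cC$ in place of $\cT$. Indeed, H\"older's inequality gives $\cC\bar k^2/2\le(\E D^q)^{2/q}\cT^{1-2/q}$.
\end{remark}

\begin{remark}
Part (b) is false for additive models. Take equal positions and $g(t)=1/(1+e^t)$. Let $\delta_i=0$ with probability $n^{-1/2}$, and $\delta_i=2-\frac12\log n$ otherwise. There is a dense core of about $\sqrt n$ nodes, to which most nodes are adjacent. The average degree is bounded, and the numbers of triangles and of connected triples both have order $n^{3/2}$.
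\end{remark}

\subsection{Sharpness of the exponents}
Write $\zeta_*=\zeta(q,d)$ in case (a) and $\zeta_*=3/(8d-2)$ in case (b).

\begin{theorem}\label{thm:upper}
Consider either case (a) or case (b) of Theorem \ref{thm:lower}.
\begin{enumerate}
\item[(i)] If $2\le d=o(\log n)$, there are range models with $g(t)=e^{-t^2/2}$ that satisfy the hypotheses of that case and have the following property. With probability tending to one, all but $o(n)$ nodes lie in one component, and every component has diameter at most $n^{(1+o(1))\zeta_*}$.
\item[(ii)] If $d\ge2$ is fixed, there are range models with $g(t)=e^{-t^2/2}$ that satisfy the hypotheses with positive constants in place of $n^{o(1)}$ and $n^{-o(1)}$, and for which $\Pr\left(\Delta\le n^{\zeta_*}(\log n)^C\right)\ge0.9$ for some $C$ and all large $n$.
\end{enumerate}
In case (a), both statements also hold for additive models with a logistic connection function.
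\end{theorem}
The proof is in Appendix \ref{app:upper}. By \eqref{CT}, the models of part (ii) in case (a) also have $\cC$ bounded away from zero when $q\ge2$.

The form of \eqref{zeta} has an informal explanation. Spread most nodes over the unit cube. A hub with range $1/\ell$ then has degree about $n/\ell^d$, so the moment condition limits the frequency of such hubs to $p=(\ell^d/n)^q$. To cross the cube in $\ell$ steps we need a road of $\ell$ hubs. Effects are independent of positions, so the only way to obtain a hub at a chosen place is to put about $1/p$ nodes there. Each hub on the road then has degree $1/p$. The moment condition now requires $\ell p^{-q}\le n$, that is, $\ell^{q^2d-1}\ge n^{q^2-1}$.

\subsection{Other ways of combining the effects}
A \emph{combination rule} is a fixed function $\kappa:(0,\infty)^2\to(0,\infty)$ that is symmetric, non-decreasing in each argument and homogeneous of degree one. We replace $\varphi_i+\varphi_j$ in \eqref{range} by $\kappa(\varphi_i,\varphi_j)$, and put $\kappa_0=\lim_{x\downarrow0}\kappa(1,x)$.

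\begin{theorem}\label{thm:rule}
If $\kappa_0>0$, the statements of Theorem \ref{thm:lower} about range models remain true.

If $\kappa_0=0$, then for every $\alpha>2$ there are models with $d=1$ and $g(t)=e^{-t^2/2}$ such that, for large $n$:
\begin{itemize}
\item $\Pr(\Lambda>x)$ is of order $x^{-\alpha}$ for $1\le x\le cn^{1/(\alpha+1)}$, and $\E D^q$ is bounded for every $q<\alpha$;
\item $\cC$ and $\cT$ are bounded away from zero;
\item $\Pr(\Delta\le2\log_2n)\ge0.9$.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:rule}. The maximum and all power means with positive exponent belong to the first case. The geometric mean, the harmonic mean and the minimum belong to the second. For the minimum, short paths on a lattice were already found by Yukich (2006). Our construction uses widely separated scales to make any rule with $\kappa_0=0$ behave like the minimum.

\section{Properties of realised networks}\label{sec:realised}
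\subsection{Path lengths in the Gaussian LPMRE}
Here $\beta_0$ is the shape parameter of the Inverse Gamma distribution and $\beta_1$ its scale.

\begin{corollary}\label{cor:lpmre}
Consider the Gaussian LPMRE in fixed dimension $d$, and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] Let $\tau,\gamma,\beta_0,\beta_1$ depend on $n$ in any way that keeps $\bar k$ bounded and $\cC$ bounded away from zero. Then $\Pr(\Delta\le n^{1/(2d)-\varepsilon})\to0$.
\item[(ii)] Let $\tau>0$, $\beta_1$ and $\beta_0>d$ be fixed, and let $\gamma$ be proportional to $n^{2/d}$. Then $\Pr(\Delta\le n^{1/d-\varepsilon})\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem \ref{thm:lower}(b) and (c). In part (ii) the density of the positions is $O(1/n)$, so $\Lambda\le C(\varphi_1^d+\E\varphi_1^d)$. Hence $\E D^q$ is bounded for $1<q<\beta_0/d$. Theorem \ref{thm:lower}(a) and (c) apply, since $g(0)=\tau$.
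\end{proof}

The experiment of Rastelli et al.\ (2016, Section 5) uses $\tau=1$, $\gamma\propto n$, and effects with mean $0.6$ and a finite variance $v$. In the plane this is the setting of part (ii), with $\beta_0=2+0.36/v$. The distances are therefore eventually at least $n^{1/2-o(1)}$, whatever the variance. A plausible reason for the short simulated paths is that $\beta_0$ is close to $2$ when $v$ is large. The largest effect, of order $n^{1/\beta_0}$, then stays comparable to the width of the latent cloud for all sizes that can be simulated.

\subsection{The dimension required for a small world}
\begin{corollary}\label{cor:dim}
Let $c_*=1-q^{-2}$ in case (a) and $c_*=3/8$ in case (b) of Theorem \ref{thm:lower}, and fix $\varepsilon\in(0,1)$. If
\[
 d\le(1-\varepsilon)\,c_*\frac{\log n}{\log\log n},
\]
no sequence of models satisfying the degree and transitivity conditions of that case is a small world. For any sequence of dimensions with $d\ge(1+\varepsilon)c_*\log n/\log\log n$, some such sequence is a small world.
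\end{corollary}
\begin{proof}
We always have $\zeta_*\ge c_*/d$. In the first range this gives $n^{(1-\varepsilon/2)\zeta_*}/\log n\to\infty$, and Theorem \ref{thm:lower} applies. In the second range, use Theorem \ref{thm:upper}(i) in a subspace of dimension $d'=\lfloor(1+\varepsilon)c_*\log n/\log\log n\rfloor$. The exponent there is $(c_*+o(1))/d'$, so the diameter is at most $(\log n)^{1/(1+\varepsilon)+o(1)}$.
\end{proof}

The impossibility statement includes bounded degree moments. The matching examples in growing dimension have moments $n^{o(1)}$, and we do not prove that these can be made bounded.

\section{Conclusions}\label{sec:conc}
In fixed dimension, LPMs with a log-concave connection function and independent range or additive effects have polynomially long paths once they are transitive and their degrees have a bounded moment of order above one. For range effects, a bounded average degree and a positive clustering coefficient suffice. A more flexible distribution of positions can lower the exponent, by an amount that we have determined exactly for $d\ge2$, but it cannot produce a small world.

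A model for large networks with all these features must therefore change the structure. Corollary \ref{cor:dim} quantifies the option of increasing the dimension, and Theorem \ref{thm:rule} settles which changes to the combination rule can work. Effects that depend on the positions, and connection functions that are not log-concave, are outside our results. The theorems are asymptotic, so they do not conflict with good fits to small networks.

\appendix
\section{Appendix: proofs}
\subsection{Preliminaries}\label{app:prelim}
Put $B=\lceil3\log n/d\rceil$. Since $d=o(\log n)$,
\begin{equation}\label{B}
 B\to\infty,\qquad e^{-dB}\le n^{-3},\qquad B^d=n^{o(1)}.
\end{equation}
In particular $C^d=n^{o(1)}$ for every constant $C$. We write w.h.p.\ for ``with probability tending to one'', and $Z$ for a variable with distribution $\mu$.

An arbitrary distribution need not satisfy a doubling condition at each point, but it does so on average.

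\begin{lemma}\label{lem:scale}
For all $\mu$, $r\ge0$, $t\ge1$ and $q\ge1$,
\[
 \E\,\mu(\ball(Z,tr))^q\le(9t)^{dq}\,\E\,\mu(\ball(Z,r))^q .
\]
In particular $F(tr)\le(9t)^dF(r)$.
\end{lemma}
\begin{proof}
Assume $r>0$. Take a maximal set of points with mutual distances greater than $r/2$, and let $m_i$ be the masses of its Voronoi cells. The cells have diameter at most $r$, so $\sum_im_i^{q+1}\le\E\,\mu(\ball(Z,r))^q$.

Let $A_{ij}$ be the indicator that the centres of cells $i$ and $j$ are within distance $(t+1)r$. By comparing volumes, the row and column sums of $A$ are at most $(4t+5)^d\le(9t)^d$. This number thus bounds the norm of $A$ on $\ell^{q+1}$. By H\"older's inequality,
\[
 \E\,\mu(\ball(Z,tr))^q\le\sum_im_i(Am)_i^q\le\|m\|_{q+1}\|Am\|_{q+1}^q\le(9t)^{dq}\sum_im_i^{q+1}.\qedhere
\]
\end{proof}

We can now check the examples given for \textbf{A5}. For a centred Gaussian distribution, the inequality of Anderson (1955) gives
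\[
 \mu(\ball(z,r))\le\mu(\ball(0,r))=F(\sqrt2r)\le13^dF(r).
\]
For a fixed bounded density, $\mu(\ball(z,r))\le C\min(1,r^d)$, while $F(r)\ge c\min(1,r^d)$ by Lemma \ref{lem:scale}. Assumption \textbf{A5} is invariant under translation and rescaling.

\subsection{Distances in a graph of random balls}\label{app:balls}
\begin{proposition}\label{prop:balls}
Let $(Z_i,\rho_i)$, $i\le n$, be independent and identically distributed, with $\rho_i\ge0$ independent of $Z_i\sim\mu$. Join $i$ and $j$ when $|Z_i-Z_j|\le\rho_i+\rho_j$, and let $\Delta^*$ be the distance between nodes $1$ and $2$ in this graph. Fix $q>1$, $a\in[0,q-1)$ and $\varepsilon\in(0,1)$, and suppose that
\begin{equation}\label{hyp}
 \E\left[n\mu(\ball(Z_1,\rho_1))\right]^q\le n^{a+o(1)}.
\end{equation}
Put $\chi=1-a/(q-1)$. Then $\Pr(\Delta^*\le\ell)\to0$ for $\ell=n^{(1-\varepsilon)\chi\zeta(q,d)}$. Under \textbf{A5} the same holds for $\ell=n^{(1-\varepsilon)\chi/d}$.
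\end{proposition}

\begin{proof}
\emph{Step 1: large radii are rare.} Let $R=\min\{r\ge0:F(r)\ge1/\log n\}$. Then
\[
 \Pr(|Z_1-Z_2|<R)\le1/\log n.
\]
Also $R>0$ for large $n$, because \eqref{hyp} and Jensen's inequality give $(nF(0))^q\le n^{a+o(1)}$. It suffices to show that w.h.p.\ no path with at most $\ell$ edges has its endpoints at Euclidean distance $R$ or more.

Let $\pi(r)=\Pr(\rho_1\ge r)$. By independence and \eqref{hyp}, uniformly in $r$,
\begin{equation}\label{level}
 \pi(r)\,(nF(r))^q\le\pi(r)\,\E\left[n\mu(\ball(Z,r))\right]^q\le n^{a+o(1)}.
\end{equation}
Together with Lemma \ref{lem:scale}, this gives, uniformly in $s\ge1$,
\begin{equation}\label{tail}
 F(R/s)\ge n^{-o(1)}s^{-d},\qquad \pi(R/s)\le n^{a-q+o(1)}s^{qd}.
\end{equation}

Fix an integer $m\ge q$. Let $K$ be the least integer with $2^K\ge16\ell$, and put $t=32mK$. Since $\ell\le n^{1/d}$, we have $K=O(B)$ and hence $t^d=n^{o(1)}$. By \eqref{tail}, $n\pi(R/t)\le n^{1+a-q+o(1)}\to0$. Thus w.h.p.
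\begin{equation}\label{nobig}
 \rho_i<R/t\quad\text{for all }i.
\end{equation}

\emph{Step 2: large radii are seldom close together.} For $1\le k\le K$, let class $k$ consist of the nodes with $R2^{-k}\le\rho_i<R2^{1-k}$. Call such a node \emph{crowded} if at least $m$ other nodes of its class lie within distance $tR2^{-k}$ of it.

Write $s=2^k\le32\ell$ and $r=R/s$. A node of class $k$ at $z$ is crowded with probability at most $\min(1,x^m)\le x^q$, where $x=n\pi(r)\mu(\ball(z,tr))$. By Lemma \ref{lem:scale}, \eqref{level} and \eqref{tail}, the expected number of crowded nodes in class $k$ is at most
\[
 n\,\pi(r)^{q+1}\,\E\left[n\mu(\ball(Z,tr))\right]^q
 \le n^{1+a+o(1)}\pi(r)^q
 \le n^{-(q^2-1)\chi+o(1)}s^{q^2d}.
\]
Here we used $1+a+q(a-q)=-(q^2-1)\chi$. Each of these nodes has radius below $2R/s$. For the first choice of $\ell$, the expected sum of the radii of all crowded nodes is therefore at most
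\[
 2KR\,n^{-(q^2-1)\chi+o(1)}(32\ell)^{q^2d-1}=R\,n^{-\varepsilon(q^2-1)\chi+o(1)}.
\]
By Markov's inequality, w.h.p.
\begin{equation}\label{crowd}
 \sum_{i\text{ crowded}}\rho_i\le R/8 .
\end{equation}

Under \textbf{A5} and for the second choice of $\ell$, the same estimates give, uniformly in $z$ and $k$,
\[
 x\le n^{o(1)}\pi(r)\,nF(r)\le n^{a+o(1)}(nF(r))^{1-q}\le n^{a+o(1)}(s^d/n)^{q-1}\le n^{-\varepsilon(q-1)\chi+o(1)}.
\]
Take $m$ so large that $m\varepsilon(q-1)\chi>2$. Then w.h.p.\ no node is crowded, and \eqref{crowd} holds again.

\emph{Step 3: short paths do not exist.} Assume \eqref{nobig} and \eqref{crowd}. Suppose that a self-avoiding path with at most $\ell$ edges joins two nodes at Euclidean distance at least $R$. Let $S$ be the sum of the radii of its nodes. The polygonal line through their positions has length at most $2S$, so $S\ge R/2$. We divide $S$ into three parts.

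The nodes with radius below $R2^{-K}$ contribute at most $(\ell+1)R2^{-K}\le R/8\le S/4$. The crowded nodes also contribute at most $R/8\le S/4$.

The remaining nodes are uncrowded members of the classes $1,\dots,K$. If class $k$ is not empty and $r=R2^{-k}$, then $tr<R\le2S$ by \eqref{nobig}. The line can thus be cut into at most $4S/(tr)$ arcs of length at most $tr$. An arc containing an uncrowded node of class $k$ contains at most $m$ nodes of that class. These nodes therefore contribute at most
\[
 \frac{4S}{tr}\cdot m\cdot2r=\frac{S}{4K}.
\]
Summing over $k$ and adding the three parts gives $S\le3S/4$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In each case we find radii that satisfy \eqref{hyp} and for which the network is w.h.p.\ a subgraph of the graph in Proposition \ref{prop:balls}. Part (c) then follows from the last statement of that proposition.

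Suppose that $\tau=g(0)>0$, and let $u=\max\{t\ge0:g(t)\ge\tau e^{-d}\}$. By log-concavity and \eqref{B},
\begin{equation}\label{cut}
 g(t)\le\tau\left(g(t/B)/\tau\right)^B\le n^{-3}\qquad\text{for all }t>Bu.
\end{equation}

\paragraph{Range models.} Since $r_{ij}\le\tau$, we have $\cC\le\tau$. We also have $\cT\le\bar k/K+\tau K^2$ for every $K>0$, by distinguishing whether $D>K$. Taking $K=2\bar k/\cT$ gives $\tau\ge\cT^3/(8\bar k^2)$. So $\tau\ge n^{-o(1)}$ under each set of hypotheses.

Put $\rho_i=Bu\varphi_i$. By \eqref{cut} and a union bound, w.h.p.\ every edge satisfies $|Z_i-Z_j|\le\rho_i+\rho_j$. On the other hand,
\begin{equation}\label{deglow}
 \Lambda\ge(n-1)\,\tau e^{-d}\,\mu(\ball(Z_1,u\varphi_1)).
\end{equation}
Apply Lemma \ref{lem:scale} conditionally on $\varphi_1$, and then \eqref{moments}. This gives
\[
 \E\left[n\mu(\ball(Z_1,\rho_1))\right]^q\le(9B)^{dq}\,(2e^d/\tau)^q\,\E D^q\le n^{o(1)}\,\E D^q .
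\]
Part (a) follows from Proposition \ref{prop:balls} with $a=0$.

For part (b), the Cauchy--Schwarz inequality gives
\[
 \E[r_{12}r_{13}r_{23}]\le(\E r_{12}^2)^{3/2}\le\left(\frac{\bar k}{n-1}\right)^{3/2}.
\]
Hence
\[
 \E D^2=\bar k+(n-1)(n-2)\frac{\E[r_{12}r_{13}r_{23}]}{\cC}\le\bar k+\frac{n^{1/2}\,\bar k^{3/2}}{\cC}\le n^{1/2+o(1)}.
\]
Proposition \ref{prop:balls} applies with $q=2$ and $a=1/2$. Then $\chi=1/2$ and $\chi\zeta(2,d)=3/(8d-2)$.

\paragraph{Additive models.} We first show that the effects cannot almost all be very negative. Choose $1\le K\le n^{o(1)}$ with $K^{1-q}\,\E D^q\le\cT/8$, and call node $i$ \emph{ordinary} if $\Lambda_i\le K$. The expected number of neighbours of node $1$ that are not ordinary is $\E[\Lambda;\Lambda>K]\le\cT/8$. Also $\Pr(\Lambda>K)\le\cT/8$.

Let $\omega=\cT/(4K^2)$. The probability that node $1$ is ordinary and lies in a triangle $\{1,j,k\}$ with $r_{jk}<\omega$ is at most $\omega K^2=\cT/4$. With probability at least $\cT/2$, node $1$ therefore has two ordinary neighbours $j,k$ with $r_{jk}\ge\omega$.

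Let $t_0=\max\{t:g(t)\ge\omega\}$. Replacing $g$ by $g(\cdot+t_0)$ and each $\delta_i$ by $\delta_i+t_0/2$ leaves the model unchanged, so we may assume that $t_0=0$. Then $\tau=g(0)\ge\omega\ge n^{-o(1)}$. Moreover $r_{jk}\ge\omega$ implies $\delta_j+\delta_k\ge0$, so that one of these two effects is non-negative.

Write $p=\Pr(\delta_1\ge0)$. The expected number of ordinary neighbours of node $1$ with a non-negative effect is $\E[\Lambda;\Lambda\le K,\delta_1\ge0]\le Kp$. It follows that $p\ge\cT/(2K)\ge n^{-o(1)}$.

Now put $\rho_i=B(\delta_i^++u)$, where $\delta^+=\max(\delta,0)$. By \eqref{cut}, w.h.p.\ every edge satisfies $|Z_i-Z_j|\le\rho_i+\rho_j$. On the event $\delta_1\ge0$,
\[
 \Lambda\ge(n-1)\,p\,\tau e^{-d}\,\mu(\ball(Z_1,\delta_1+u)).
\]
By independence and monotonicity in the radius,
\[
 \E\left[n\mu(\ball(Z_1,\delta_1^++u))\right]^q
 \le\E\left(\left[n\mu(\ball(Z_1,\delta_1+u))\right]^q\,\middle|\,\delta_1\ge0\right)
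 \le\frac1p\left(\frac{2e^d}{p\tau}\right)^q\E D^q .
\]
The right-hand side is at most $n^{o(1)}$. Lemma \ref{lem:scale} now gives \eqref{hyp} with $a=0$, which completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We construct a density $f$ on $[0,1]^d$ and effects $\varphi_i$ taking finitely many positive values. Only two properties of the edge probability, as a function of $Z_i-Z_j$, are used in the main construction:
\begin{equation}\label{kernel}
 \text{it is at least $e^{-d}$ if }\|Z_i-Z_j\|_\infty\le\varphi_i+\varphi_j,
 \quad\text{and its integral is at most }5^d(\varphi_i+\varphi_j)^d.
\end{equation}
Both hold for the range model with $g(t)=e^{-t^2/2}$. They also hold for the additive model with $\delta_i=\sqrt d\,\varphi_i$ and $g(t)=1/(1+e^{\beta t})$, when $\beta=\beta_n$ is large enough. This is because a ball of radius $\sqrt d$ has volume at most $(2\pi e)^{d/2}<5^d$.

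In case (a) let $N=n$. In case (b) let $N=\sqrt n$ and $q=2$. Write $\zeta=\zeta(q,d)$, so that $N^\zeta=n^{\zeta_*}$ in both cases.

\paragraph{Scales.} Put $N_j=N2^{-jd}$, and let $J$ be the largest integer with $N_J\ge B^{42q^2d}$. For large $n$ we have $1\le J\le B$ and $N_J=n^{o(1)}$. For $0\le j<J$ define
\[
 \ell_j=\left\lceil B^{20}N_j^{\zeta}\right\rceil,\qquad\sigma_j=2^{-j}/\ell_j .
\]
Since $d\ge2$, we have $1-d\zeta=(d-1)/(q^2d-1)\ge1/(2q^2)$. Therefore
\begin{equation}\label{atleastone}
 N\sigma_j^d=N_j/\ell_j^d\ge N_j^{1-d\zeta}(2B^{20})^{-d}\ge1 .
\end{equation}

\paragraph{Positions.} In each dyadic cube of side $2^{-j}$, $j<J$, join the centre to the centres of the $2^d$ children by segments, which we call \emph{roads}. Place $\ell_j+1$ equally spaced points on each road, including its ends. The axis-parallel cubes of side $\sigma_j$ centred at these points are the \emph{stations} of generation $j$. Counted with multiplicity, there are $S_j=2^{(j+1)d}(\ell_j+1)$ of them.

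Let $f_j$ be the density of a uniform point in a uniformly chosen station of generation $j$. Stations lie inside their dyadic cube, and consecutive centres on a road differ by $\sigma_j/4$ in every coordinate. A point thus lies in at most $5\cdot2^d$ stations of generation $j$, and $f_j\le5\ell_j^{d-1}$. Define
\[
 f=w\,\mathbf 1_{[0,1]^d}+\sum_{j<J}w_jf_j,\qquad w_j=\frac{1}{2B}\,\ell_j^{-(d-1)q/(q+1)},
\]
where $w\ge1/2$ makes the total mass one. Since $\|f_j\|_{q+1}\le\|f_j\|_\infty^{q/(q+1)}$,
\begin{equation}\label{norm}
 \|f\|_2\le\|f\|_{q+1}\le1+\frac{5J}{2B}\le4 .
\end{equation}

\paragraph{Effects.} Independently of its position, a node has type $j<J$ and effect $\sigma_j$ with probability
\[
 p_j=\frac{N}{2Bn}\,(N\sigma_j^d)^{-q}.
\]
It is a \emph{base node} with probability $N/n-\sum_jp_j$, which is at least $N/(2n)$ by \eqref{atleastone}. Base nodes have an effect $b$, chosen below, with $Nb^d\ge1$. The remaining nodes occur only in case (b), and have effect $n^{-1/d}$.

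\paragraph{Degrees.} Let $s\in\{1,q\}$. For any kernel $k\ge0$, the inequalities of H\"older and Young give
\[
 \int f\,(f*k)^s\le\|f\|_{s+1}^{s+1}\|k\|_1^s .
\]
Apply this conditionally on $\varphi_1$, with $k$ the edge probability averaged over the other node's effect. By \eqref{kernel}, \eqref{norm} and Jensen's inequality, $\E\Lambda^s\le C^d\,\E(n\varphi_1^d)^s$, with $C$ depending only on $q$. By \eqref{atleastone}, $p_j(n\sigma_j^d)^s\le(n/N)^{s-1}/(2B)$. Summing over the types and using \eqref{moments},
\begin{equation}\label{degup}
 \E D^s\le C^d\,(n/N)^{s-1}\,(Nb^d)^s .
\end{equation}

\paragraph{Clustering in case (b).} By \eqref{degup}, $\bar k\le\Gamma$ and $\E D^2\le\Gamma\sqrt n$, where $\Gamma=C^d(Nb^d)^2\ge1$. Our choices of $b$ will make $\Gamma=n^{o(1)}$ in part (i) and $\Gamma=O(1)$ in part (ii).

Multiply $f$ by $1-\Gamma/\sqrt n$ and put the remaining mass on a single point. Take this point so far from the unit cube that an edge between the two has probability at most $n^{-4}$. The nodes at the point form a clique, which w.h.p.\ is a separate component of size $o(n)$. It adds $(1+o(1))\Gamma^3n^{-3/2}$ to both the numerator and the denominator of $\cC$. The rest of the denominator is at most $(1+o(1))\Gamma n^{-3/2}$. Hence $\cC\ge1/3$ and $\bar k\le3\Gamma^2$ for large $n$. The change multiplies the expected counts below only by $1-o(1)$.

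\paragraph{Travelling along roads.} The \emph{hubs} of a station of generation $j$ are the nodes of type $j$ located in it. Their expected number is at least
\[
 \frac{np_jw_j}{S_j}\ge\frac{N_j^{1-q}\,\ell_j^{(q^2d-1)/(q+1)}}{2^{d+3}B^2}\ge\frac{B^{5d}}{2^{d+3}B^2}\ge B^{3d}.
\]
Here we used $\zeta(q^2d-1)/(q+1)=q-1$ and $(q^2d-1)/(q+1)\ge d/4$.

Say that node $i$ \emph{reaches} the station if all of the station lies within sup-norm distance $\varphi_i+\sigma_j$ of $Z_i$. Consider two nodes, possibly equal, that reach a given station. By \eqref{kernel}, they fail to have a common neighbour among its hubs with probability at most
\[
 \exp\left(-e^{-2d}B^{3d}/2\right)\le n^{-5}.
\]
There are at most $n$ stations, since $S_j\le np_j$. So w.h.p.\ such a failure occurs for no pair and no station.

A hub reaches the adjacent stations of its road, and every station with the same centre as its own. Start from any node that reaches a station at the centre of a dyadic cube of side $2^{-J}$. We can move from hub to hub along the roads of generations $J-1,\dots,0$, and arrive at the centre of $[0,1]^d$ in at most $\sum_j(\ell_j+1)$ steps. Any two of the final hubs have a common neighbour. Any two such starting nodes are thus within distance
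\begin{equation}\label{travel}
 2+2\sum_{j<J}(\ell_j+1)\le B^{22}N^\zeta=n^{(1+o(1))\zeta_*}.
\end{equation}
The last equality uses \eqref{B} and the fact that $d\zeta_*$ is bounded away from zero.

\paragraph{Part (i).} Take $b=2^{-J}$, so that $Nb^d=N_J=n^{o(1)}$. The degree conditions follow from \eqref{degup}. Each dyadic cube of side $b$ contains on average at least $N_J/5\ge B^{3d}$ base nodes. By the same union bound as above, w.h.p.\ any two nodes in such a cube have a common neighbour among its base nodes.

In particular, every node in $[0,1]^d$ has a base neighbour in its cube and lies in a triangle with it. So $\cT\to1$. This base neighbour reaches the station at the centre of the cube, and \eqref{travel} gives the bound on the diameter.

\paragraph{Part (ii).} Now $d$ is fixed, so $B$ and $N_J$ are bounded by powers of $\log n$. For a large constant $K$, let $b$ be the power of two with $K\le Nb^d<2^dK$. The degree conditions then hold with constants, by \eqref{degup}.

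Call the dyadic cubes of side $b$ \emph{cells}. W.h.p., under a suitable coupling, the base nodes among $3,\dots,n$ contain a Poisson process of intensity $N/8$ on $[0,1]^d$. By \eqref{kernel}, its points in equal or adjacent cells are joined with probability at least $e^{-d}$. The same bound holds for an arbitrary node and a point in its cell. This shows that $\cT$ is bounded away from zero.

Call a cell \emph{good} if it contains at least $K/16$ points, these induce a connected graph, and they have an edge to a point of every adjacent cell. These events have a finite range of dependence, and their probability tends to one as $K\to\infty$. We use a standard consequence of the Peierls argument in dimension $d\ge2$. For site percolation with a given finite range of dependence and density close enough to one, any two given sites of a cubic box are connected inside the box with probability at least $0.99$, whatever its size.

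Fix $K$ large. With probability at least $0.98-o(1)$, node $1$ is adjacent to a point of its own cell, and this cell is connected by good cells to the centre of its dyadic cube of side $2^{-J}$. The resulting path stays in that cube, which w.h.p.\ contains at most $N_J$ points. Its last point lies in a cell touching the centre, and so reaches the station there. The same holds for node $2$. By \eqref{travel}, $\Delta\le2N_J+B^{22}N^\zeta$ with probability at least $0.96-o(1)$.\qed

\subsection{Proof of Theorem \ref{thm:rule}}\label{app:rule}
After rescaling the effects we may assume that $\kappa(1,1)=1$.

If $\kappa_0>0$, then $\kappa_0\varphi_i\le\kappa(\varphi_i,\varphi_j)\le\varphi_i+\varphi_j$. The proof for range models in Appendix \ref{app:lower} applies with the same radii $\rho_i$. The radius in \eqref{deglow} becomes $\kappa_0u\varphi_1$, and Lemma \ref{lem:scale} is used with $t=B/\kappa_0$.

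Suppose now that $\kappa_0=0$. For a large constant $K$, choose $J$ with $K\le n2^{-J}<2K$. Put $R_J=1$ and choose positive $R_{J-1},\dots,R_0$ in turn, so small that
\[
 R_i\le R_{i+1}/4,\qquad\kappa(1,R_i)\le R_{i+1}/n .
\]
Let $Z=\sum_{j=1}^J\xi_jR_j$, where the $\xi_j$ are independent and uniform on $\{0,1\}$. An \emph{$i$-cluster} is the set of positions with given values of $\xi_{i+1},\dots,\xi_J$. It has mass $2^{i-J}$ and diameter at most $4R_i/3$. Distinct $i$-clusters are at least $R_{i+1}/2$ apart.

Put $\lambda=2^{1/(\alpha+1)}$. Independently of its position, a node has level $j\in\{0,\dots,J\}$ and effect $R_j$ with probability proportional to $(\lambda/2)^j=\lambda^{-\alpha j}$. For levels $i\le j$ we have $\kappa(R_i,R_j)\ge R_i$, and also $\kappa(R_i,R_j)\le R_{i+1}/n$ when $i<J$. Two nodes with these levels are thus joined with probability at least $1/e$ if they share an $i$-cluster, and at most $e^{-n^2/8}$ otherwise.

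It follows that a node of level $j$ has expected degree of order
\[
 K\sum_{i=0}^J2^{\min(i,j)}(\lambda/2)^i\asymp K\lambda^j .
\]
This gives the tail of $\Lambda$, and the moment bounds follow from \eqref{moments}. With probability bounded away from zero, two other nodes share the position of node $1$ and form a triangle with it. Hence $\cT$ is bounded below. So is $\cC$, by \eqref{CT} and $\alpha>2$.

W.h.p.\ the nodes $3,\dots,n$ contain a Poisson sample of mean size $n/2$, in which different levels are independent. Starting from node $1$, move repeatedly to a neighbour in this sample whose level is higher by one. The step from level $j$ fails with probability at most $\exp(-cK\lambda^j)$. For large $K$ these bounds sum to less than $0.01$. The same holds from node $2$.

The number of nodes of level $J$ is w.h.p.\ of order $n^{1/(\alpha+1)}$, and each pair of them is joined with probability at least $1/e$. So w.h.p.\ any two of them have a common neighbour. Therefore $\Delta\le2J+2\le2\log_2n$ with probability at least $0.98-o(1)$.\qed

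\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6.

Berger, N. (2004). A lower bound for the chemical distance in sparse long-range percolation models. arXiv:math/0409021.

Bogu\~n\'a, M., D. Krioukov, P. Almagro and M. \'A. Serrano (2020). Small worlds and clustering in spatial networks. \emph{Physical Review Research} 2. arXiv:1909.00226.

Gou\'er\'e, J.-B. and R. Marchand (2008). Continuous first-passage percolation and continuous greedy paths model: linear growth. \emph{Annals of Applied Probability} 18.

Gracar, P., A. Grauer and P. M\"orters (2022). Chemical distance in geometric random graphs with long edges and scale-free degree distribution. \emph{Communications in Mathematical Physics} 395. arXiv:2108.11252.

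Handcock, M. S., A. E. Raftery and J. M. Tantrum (2007). Model-based clustering for social networks. \emph{Journal of the Royal Statistical Society, Series A} 170.

Hirsch, C. (2017). From heavy-tailed Boolean models to scale-free Gilbert graphs. \emph{Brazilian Journal of Probability and Statistics} 31. arXiv:1411.6824.

Hoff, P. D., A. E. Raftery and M. S. Handcock (2002). Latent space approaches to social network analysis. \emph{Journal of the American Statistical Association} 97.

Krivitsky, P. N., M. S. Handcock, A. E. Raftery and P. D. Hoff (2009). Representing degree distributions, clustering, and homophily in social networks with latent cluster random effects models. \emph{Social Networks} 31.

L\"uchtrath, L. (2024). All spatial random graphs with weak long-range effects have chemical distance comparable to Euclidean distance. arXiv:2412.12796.

Papamichalis, M. and R. Ruane (2026). Minimax synthesis of network mechanisms. arXiv:2606.15836.

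Rastelli, R., N. Friel and A. E. Raftery (2016). Properties of latent variable network models. \emph{Network Science} 4. arXiv:1506.07806.

Seshadhri, C., A. Sharma, A. Stolman and A. Goel (2020). The impossibility of low-rank representations for triangle-rich complex networks. \emph{Proceedings of the National Academy of Sciences} 117. arXiv:2003.12635.

Watts, D. J. and S. H. Strogatz (1998). Collective dynamics of `small-world' networks. \emph{Nature} 393.

Yukich, J. E. (2006). Ultra-small scale-free geometric networks. \emph{Journal of Applied Probability} 43.

\endgroup
\end{document}
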